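# A Short Proof of the Iteration Bound for a Primal Barrier Function Phase I Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsukawa and Yoshise proposed a Phase I algorithm for conic optimization which uses only a self-concordant barrier of the primal cone. It therefore applies to nonsymmetric cones such as the *doubly nonnegative cone* (DNN cone). They assumed that the initial shifted feasible set is bounded and that the feasibility correction has local norm at most $\delta$ at approximately centered points. They then showed that the residual is reduced to an $\epsilon$ fraction of its initial value in $\mathcal{O}(\Delta L+(1+\vartheta_f)L^2)$ steps. Here $L=(1+\delta)\log(1/\epsilon)$, $\vartheta_f$ is the complexity value of the barrier, and $\Delta$ is the initial gap in the barrier value. We give a short proof of this theorem which starts from the definition of self-concordance and shows that one Karmarkar-type potential function drops by at least $1/4$ at every step. For the same algorithm and under the same assumptions, the proof gives the smaller bound $\mathcal{O}(\Delta+(1+\sqrt{\vartheta_f})L)$.

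## 1 Introduction

Let $K\subseteq\mathbb{R}^p$ be a closed convex cone with nonempty interior, $A:\mathbb{R}^p\to\mathbb{R}^q$ a surjective linear operator, $b\in\mathbb{R}^q$ and $c\in\mathbb{R}^p$. We consider the problem

$$
\begin{array}{ll}
\text{Minimize} & \langle c,x\rangle\\
\text{subject to} & Ax=b,\quad x\in K.
\end{array}
\tag{1}
$$

An important nonsymmetric example of $K$ is the DNN cone $\mathcal{D}^n$, which consists of the $n\times n$ symmetric positive semidefinite matrices with nonnegative entries. Yoshise and Matsukawa [10] reported that it gives tight relaxations of quadratic assignment problems, and suggested solving these relaxations by the primal barrier methods of [6, 8]. Such methods must be started from a point $x\in\operatorname{int}K$ with $Ax=b$.

To approximate such a point without using the dual cone, Matsukawa and Yoshise [2] designed a Phase I algorithm made of *feasibility steps* and *centering steps*. Their main result, Theorem 5.3 of [2], states that under Assumptions 3.1 and 5.1 below the total number of steps is

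$$
\mathcal{O}\left(\Delta(1+\delta)\log\frac1\epsilon+(1+\vartheta_f)\Big((1+\delta)\log\frac1\epsilon\Big)^2\right).
\tag{2}
$$

In all $\mathcal{O}$-estimates, the step size parameter $\tau$ is fixed, as in [2], and $\epsilon$ is bounded away from $1$. The latter convention is implicit in (2), since that expression tends to zero as $\epsilon\to1$.

The proof in [2] splits the feasibility step into two moves, changes the local norm between them, and estimates four terms of an expansion at the intermediate point (Lemmas 4.1–4.5 and Theorem 4.6 there). It then counts the feasibility steps, and bounds each run of centering steps by comparison with an analytic center. We know of no other proof of (2). Later methods for nonsymmetric cones include the homogeneous algorithm of Skajaa and Ye [9], the full Newton step algorithms of Papp and Varga [7], and the infeasible-start methods of Nesterov [5]. These are primal-dual methods which generate different iterates.

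In this paper we prove, for the algorithm of [2] and under the same two assumptions, the bound

$$
\mathcal{O}\left(\Delta+\big(1+\sqrt{\vartheta_f}\big)(1+\delta)\log\frac1\epsilon\right),
\tag{3}
$$

which implies (2). The proof rests on two observations.

(a) The whole feasibility step has local norm at most $1-\tau$. It need not be split, and one inequality covers both kinds of steps.

(b) The barrier plus a suitable multiple of the logarithm of the infeasibility decreases by a constant at both kinds of steps. They need not be counted separately, and analytic centers play no role.

The tools are classical. The inequality in (a) and its application to the damped Newton step belong to the theory of Nesterov and Nemirovskii [6]; see Theorems 4.1.8 and 4.1.12 of [4]. We include their short proofs. The function in (b) is of the type introduced by Karmarkar [1]. Potential functions were extended to general cones in [6] and used with infeasible starting points by Mizuno, Kojima and Todd [3]. Our contribution is the observation that the algorithm of [2], without modification, can be analyzed as a potential reduction method.

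Section 2 proves the inequality, and Section 3 recalls the algorithm. Section 4 estimates a single step, and Section 5 adds up the estimates to obtain (3) and (2). We close with some remarks in Section 6.

## 2 Basic properties of the self-concordant function

Let $f:\operatorname{int}K\to\mathbb{R}$ be a $\mathcal{C}^2$ function with gradient $g(x)$ and positive definite Hessian $H(x)$. The local norm at $x$ is $\|v\|_x:=\sqrt{\langle v,H(x)v\rangle}$. As in [2], we use Renegar's definition of self-concordance.

**Definition 2.1** (Sections 2.2.1 and 2.3.1 of [8]). *The function $f$ is self-concordant if, whenever $x\in\operatorname{int}K$ and $\|h\|_x<1$, we have $x+h\in\operatorname{int}K$ and*

$$
(1-\|h\|_x)\|v\|_x\le\|v\|_{x+h}\le\frac{\|v\|_x}{1-\|h\|_x}\quad\text{for all } v.
\tag{4}
$$

*It is a self-concordant barrier if, in addition, its complexity value $\vartheta_f:=\sup_x\|H(x)^{-1}g(x)\|_x^2$ is finite.*

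Throughout the paper, $f$ is a self-concordant barrier. The Cauchy–Schwarz inequality for the local norm gives

$$
\langle g(x),h\rangle\le\sqrt{\vartheta_f}\,\|h\|_x .
\tag{5}
$$

The only other property we need is the following.

**Lemma 2.2** (cf. Theorem 4.1.8 of [4]). *If $x\in\operatorname{int}K$ and $t:=\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and*

$$
f(x+h)-f(x)\le\langle g(x),h\rangle-t-\log(1-t).
$$

*Proof.* The first assertion is part of Definition 2.1. Put $\varphi(s):=f(x+sh)$ for $s\in[0,1]$. By (4), $\varphi''(s)=\|h\|_{x+sh}^2\le t^2/(1-st)^2$. Hence

$$
\varphi(1)-\varphi(0)-\varphi'(0)=\int_0^1(1-s)\varphi''(s)\,ds\le\int_0^1\frac{(1-s)t^2}{(1-st)^2}\,ds=-t-\log(1-t).\qquad\square
$$

## 3 The primal barrier function Phase I algorithm

Fix a starting point $x^0\in\operatorname{int}K$ and put

$$
r^0:=Ax^0-b,\qquad S_\gamma:=\{x\in\operatorname{int}K\mid Ax-b=\gamma r^0\},\qquad S:=\bigcup_{\gamma\in[0,1]}S_\gamma .
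$$

The first assumption of [2] is the following.

**Assumption 3.1.** *$S_1$ is a bounded set.*

We use it only through the next lemma.

**Lemma 3.2.** *Under Assumption 3.1, the value*

$$
\Delta:=f(x^0)-\inf\{f(x)\mid x\in S\}
\tag{6}
$$

*is finite.*

*Proof.* Choose $v$ with $Av=r^0$, and then $\eta>0$ so small that $x^0+\eta(sv-x^0)\in\operatorname{int}K$ for all $s\in[0,1]$. For $\gamma\in[0,1]$ and $x\in S_\gamma$, the point

$$
z:=x^0+\eta\big((1-\gamma)v-x^0\big)+\eta x
$$

lies in $\operatorname{int}K$ and satisfies $Az=Ax^0$. Thus $z$ lies in the bounded set $S_1$, and solving for $x$ shows that $S$ is bounded. By convexity, $f(x)\ge f(x^0)+\langle g(x^0),x-x^0\rangle$, so $f$ is bounded below on $S$. $\square$

The algorithm uses two directions at $x\in\operatorname{int}K$. The projected Newton direction $\bar n(x)$ is determined, together with a multiplier $y$, by

$$
H(x)\bar n(x)+g(x)=A^*y,\qquad A\bar n(x)=0,
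\tag{7}
$$

where $A^*$ is the adjoint of $A$. The feasibility correction for the residual $r:=Ax-b$ is

$$
d^r(x):=-H(x)^{-1}A^*\big(AH(x)^{-1}A^*\big)^{-1}r .
\tag{8}
$$

The inverse in (8) exists exactly when $A$ is surjective, so surjectivity is also implicit in [2]. Taking the inner product of the first equation of (7) with $\bar n(x)$, and applying $A$ to (8), we get

$$
\langle g(x),\bar n(x)\rangle=-\|\bar n(x)\|_x^2,\qquad Ad^r(x)=-r.
\tag{9}
$$

**The Phase I algorithm of [2]**

**Step 0:** Take $\epsilon\in(0,1]$ and $\tau\in(0,1)$. Start from $(x,\gamma):=(x^0,1)$.

**Step 1:** Compute $\lambda:=\|\bar n(x)\|_x$. Stop if $\lambda\le1$ and $\gamma\le\epsilon$.

**Step 2** (*feasibility step*): If $\lambda\le1$ and $\gamma>\epsilon$, put

$$
\alpha:=\frac{1-\tau}{1+\|d^r(x)\|_x},\qquad x^+:=x+\alpha\big(\bar n(x)+d^r(x)\big),\qquad\gamma^+:=(1-\alpha)\gamma,
\tag{10}
$$

and return to Step 1 with $(x^+,\gamma^+)$.

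**Step 3** (*centering step*): If $\lambda>1$, put

$$
x^+:=x+\frac{\bar n(x)}{1+\lambda},\qquad\gamma^+:=\gamma,
\tag{11}
$$

and return to Step 1 with $(x^+,\gamma^+)$.

Two points of presentation differ from [2]. First, $\gamma$ is recovered there from $Ax-b=\gamma r^0$, and Lemmas 4.1 and 4.2 show that our updates maintain this equation. Second, the centering steps are specified there by reference to the Newton method of [6], whose step for $\lambda>1$ is the damped step (11). They are repeated until $\lambda\le1$. The exit test for a new point $y$ is printed in [2] as $\|\bar n(y)\|_x\le1$. We take the norm at $y$, as the proof in [2] does when it asserts that two runs of centering steps are never consecutive.

## 4 Analysis of the feasibility and centering steps

We apply Lemma 2.2 once to each kind of step, with $h:=x^+-x$ and $t:=\|h\|_x$. Put

$$
\kappa:=\sqrt{\vartheta_f}+\log\frac1\tau .
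$$

**Lemma 4.1** (The feasibility step). *A feasibility step from $x\in S_\gamma$ gives $x^+\in S_{\gamma^+}$ and $f(x^+)\le f(x)+\kappa$.*

*Proof.* Since $\lambda\le1$, we have $t\le\alpha(1+\|d^r(x)\|_x)=1-\tau$. By Lemma 2.2 and (5), $x^+\in\operatorname{int}K$ and

$$
f(x^+)-f(x)\le\sqrt{\vartheta_f}\,t-\log(1-t)\le\kappa .
$$

By (7) and (9), $Ax^+-b=(1-\alpha)r=\gamma^+r^0$. $\square$

**Lemma 4.2** (The centering step). *A centering step from $x\in S_\gamma$ gives $x^+\in S_\gamma$ and $f(x^+)\le f(x)-\frac14$.*

*Proof.* Here $t=\lambda/(1+\lambda)<1$, and $Ax^+=Ax$ by (7). By Lemma 2.2 and (9), $x^+\in\operatorname{int}K$ and

$$
f(x^+)-f(x)\le-\frac{\lambda^2}{1+\lambda}-\frac{\lambda}{1+\lambda}+\log(1+\lambda)=\log(1+\lambda)-\lambda .
$$

The right-hand side is decreasing in $\lambda$, so for $\lambda>1$ it is less than $\log2-1<-\frac14$. $\square$

## 5 Finite termination of the algorithm

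The second assumption of [2] keeps the step size $\alpha$ away from zero.

**Assumption 5.1.** *For some finite $\delta$, we have $\|d^r(x)\|_x\le\delta$ at every $x\in S$ with $\|\bar n(x)\|_x\le1$, where $r=Ax-b$.*

**Theorem 5.2.** *Under Assumptions 3.1 and 5.1, the algorithm stops after a total of at most*

$$
4\Delta+\frac{(4\kappa+1)(1+\delta)}{1-\tau}\log\frac1{\tau\epsilon}
\tag{12}
$$

*feasibility and centering steps. In particular, for fixed $\tau$ and for $\epsilon$ bounded away from $1$, the bounds (3) and (2) hold.*

*Proof.* A feasibility step is taken only when $\gamma>\epsilon$, and it multiplies $\gamma$ by $1-\alpha\in[\tau,1)$. Together with Lemmas 4.1 and 4.2, this shows by induction that every iterate satisfies

$$
x\in S_\gamma,\qquad\tau\epsilon<\gamma\le1 .
\tag{13}
$$

Define the potential function

$$
\Phi(x,\gamma):=f(x)+\rho\log\gamma,\qquad\rho:=\Big(\kappa+\frac14\Big)\frac{1+\delta}{1-\tau}.
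$$

By Lemma 4.2, a centering step lowers $\Phi$ by at least $\frac14$. At a feasibility step, Assumption 5.1 gives $\alpha\ge(1-\tau)/(1+\delta)$, so Lemma 4.1 yields

$$
\Phi(x^+,\gamma^+)-\Phi(x,\gamma)\le\kappa+\rho\log(1-\alpha)\le\kappa-\rho\alpha\le-\frac14 .
$$

Hence, if $(x,\gamma)$ is the iterate after $k$ steps, (6) and (13) give

$$
\frac k4\le\Phi(x^0,1)-\Phi(x,\gamma)=f(x^0)-f(x)+\rho\log\frac1\gamma\le\Delta+\rho\log\frac1{\tau\epsilon}.
$$

The right-hand side is finite by Lemma 3.2. This proves termination and (12).

Now let $\tau$ be fixed and $\epsilon$ be bounded away from $1$. Then $4\kappa+1=\mathcal{O}(1+\sqrt{\vartheta_f})$ and $\log\frac1{\tau\epsilon}=\mathcal{O}(\log\frac1\epsilon)$, so (12) implies (3). Finally, (3) implies (2), because $(1+\delta)\log\frac1\epsilon$ is bounded away from zero and $1+\sqrt{\vartheta_f}\le2(1+\vartheta_f)$. $\square$

For the DNN cone, regarded as a cone in the space of symmetric matrices, the barrier used in [2] is

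$$
f(X):=-\log\det X-\sum_{i=1}^n\sum_{j=1}^n\log x_{ij}.
\tag{14}
$$

It is self-concordant on $\operatorname{int}\mathcal{D}^n$ (Proposition 4.2 of [10]). The next result sharpens Corollary 5.4 of [2].

**Corollary 5.3.** *Let $K=\mathcal{D}^n$ and let $f$ be given by (14). Under Assumptions 3.1 and 5.1, for fixed $\tau$ and for $\epsilon$ bounded away from $1$, the number of steps is*

$$
\mathcal{O}\left(\Delta+n(1+\delta)\log\frac1\epsilon\right).
$$

*Proof.* Differentiating $f(sX)=f(X)-(n^2+n)\log s$ at $s=1$ gives $\langle g(X),X\rangle=-(n^2+n)$. Differentiating this identity in $X$ gives $H(X)X=-g(X)$. Thus $\|H(X)^{-1}g(X)\|_X^2=n^2+n$ for every $X\in\operatorname{int}\mathcal{D}^n$, and Theorem 5.2 applies with $\vartheta_f=n^2+n$. $\square$

## 6 Concluding remarks

We have derived the main theorem of [2], with a smaller bound and explicit constants, from one inequality and one potential function. For a fixed instance with $r^0\ne0$ and fixed $\tau$, the order $\log(1/\epsilon)$ in (3) cannot be improved. Indeed, $\gamma^+\ge\tau\gamma$ at every step, so every run takes at least $\log(1/\epsilon)/\log(1/\tau)$ steps.

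The proof uses the rule (11) only through the conclusion of Lemma 4.2. Theorem 5.2 therefore also holds if the centering step uses an exact line search along $\bar n(x)$. The question raised in [2] of which instances satisfy Assumption 5.1 is not addressed here.
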